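# Backfitting without Smoothing for Additive Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of additive marker dependent hazards are usually modelled on additive regression: they smooth every component and assume that every component is smooth. We show that neither is needed when the markers move, in the sense that their paths have local times. Time scales and diffusions are examples. We construct a backfitting estimator of Nelson–Aalen type that recovers the cumulative components of any bounded measurable additive hazard at rate $n^{-1/2}$. If the hazard is not additive, it recovers the closest additive fit at the same rate. A weighted version is efficient, and smoothing a single component gives the oracle limit law however rough the others are. The number of markers may be almost proportional to $n$, without sparsity. Lower bounds determine how slowly the markers may move and show that no such result holds for covariates at rest.

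## 1 Introduction

This paper shows that, in the additive hazard model, motion of the markers can take the place of smoothness. Bischofberger, Hiabu, Mammen and Nielsen (2023) carried the smooth backfitting estimator of Mammen, Linton and Nielsen (1999) over to the hazard

$$\alpha(t,z)=\alpha_0(t)+\alpha_1(z_1)+\dots+\alpha_d(z_d).\tag{1}$$

Their limit theory parallels that for regression. It requires a fixed dimension, a correctly specified model, a smooth exposure and two derivatives of every component.

A time dependent marker, however, differs from a regressor. An individual contributes a whole curve to the design, and the projection of this curve onto a single axis often has a density, the local time. Backfitting only ever projects onto single axes. The design is therefore already regular in the directions in which the algorithm uses it.

We turn this observation into an estimator with no bandwidth, sieve or penalty. Suppose for the moment that the components are identified and all local times are at most $K$, so that $K$ measures how slow the markers are. We prove the following for bounded measurable hazards.

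- If $dK=o(n/\log n)$, the estimated cumulative marker effects are asymptotically linear at rate $n^{-1/2}$, whether or not (1) is true (Theorem 1). Thus a marker with an arbitrary effect costs about as much as $K$ real parameters.
- For a fixed distribution there is a functional central limit theorem, and a weighted version attains the information bound (Theorem 2).
- Smoothing one component gives the oracle limit law for all bandwidths with $h\to0$ and $nh\to\infty$ (Theorem 3).
- A variant is consistent for exponentially many markers (Theorem 4).
- For fixed $d$ the threshold $K\asymp n/\log n$ is sharp. For covariates at rest, no estimator is uniformly consistent (Theorem 5).

The next section relates these results to earlier work.

## 2 Estimation without smoothing and related literature

One attraction of the model of Aalen (1980) is that its cumulative coefficients can be estimated at rate $n^{-1/2}$ without smoothing. Huffer and McKeague (1991) improved the estimator by weighting. Scheike (2001) added a second time scale, but had to smooth along one of the two. The closest predecessor of our work is Hiabu, Nielsen and Scheike (2021), who removed this smoothing by backfitting cumulative functions. They treat two time scales that differ by an individual constant. They also allow linear covariate effects on each scale, which we do not consider. We treat many markers with random and possibly nowhere differentiable paths.

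For general markers, model (1) has been estimated by marginal integration (Linton, Nielsen and van de Geer, 2003) and by smooth backfitting (Bischofberger et al., 2023). Both require smooth components and fixed $d$. In high dimensions, Gaïffas and Guilloux (2012) and Lin and Lv (2013) exploit sparsity of the hazard. The oracle theory of Gregory, Mammen and Wahl (2021) for additive regression uses both sparsity and smoothness. Robins and Ritov (1997) showed that adjustment for continuous covariates can be impossible without smoothness.

Several of our tools are borrowed. That continuous observation can give parametric rates goes back to Castellana and Leadbetter (1986). Höpfner, Hoffmann and Löcherbach (2002) used local time to estimate a smooth death rate of one-dimensional diffusing particles. Our algorithm is an averaged stochastic approximation (Polyak and Juditsky, 1992), and its analysis adapts the bias–variance argument of Bach and Moulines (2013) and Jain et al. (2017). Online algorithms for additive regression (Yang and Yao, 2021; Chen and Klusowski, 2024) use kernels or sieves. What is new here is that local time makes the unsmoothed recursion stable, although its iterates are measures and not functions.

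Theorem 4 combines balancing weights, as in Javanmard and Montanari (2014), with the $\ell_p$ potential of Nemirovski and Yudin (1983). The lower bounds use moment matching as in Wu and Yang (2019) and sparse mixtures as in Ingster, Tsybakov and Verzelen (2010).

## 3 The additive hazard model with moving markers

The data are $n$ independent copies $(N_i,Y_i,Z_i)$ of a process $(N,Y,Z)$ on $[0,1]$. The at-risk indicator $Y$ and the marker vector $Z$ are predictable. The marker vector takes values in $[0,1]^d$, $d\ge1$, and is observed while $Y=1$. The counting process $N$ has intensity $\lambda(t)Y(t)$, and $M=N-\int\lambda Y\,dt$ is its martingale. This covers left truncation, right censoring and recurrent events.

Put $X(t)=(X_0(t),\dots,X_d(t))=(t,Z(t))$. We say that *the additive model holds* if $\lambda(t)=\alpha(X(t))$ with $\alpha$ as in (1). We normalise by $\int_0^1\alpha_j=0$ for $j\ge1$ and call $A_j(x)=\int_0^x\alpha_j$ the cumulative components. In integrals over time we write $g$ for $g(X(t))$, evaluated for the individual concerned.

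The exposure measure $E$ on $[0,1]^{d+1}$ is defined by $\int g\,dE=\mathbb E\int gY\,dt$. Its marginal densities are $E_j$. The occurrence densities $O_j$ are defined likewise, with $dN$ in place of $Y\,dt$. We write $\langle\cdot,\cdot\rangle_E$ and $\|\cdot\|_E$ for the inner product and norm of $L_2(E)$, and $\|\cdot\|_p$ for Lebesgue norms on $[0,1]$.

Coordinate $j$ *has local time* $L_j$ if, almost surely, the measure $I\mapsto\int 1\{X_j(t)\in I\}Y(t)\,dt$ has Lebesgue density $L_j$. Disintegration then gives measures $\ell_j(x,dt)$ of mass $L_j(x)$, jointly measurable in $x$ and the path, such that

$$\int f(t,X_j(t))Y(t)\,dt=\int_0^1\!\!\int f(t,x)\,\ell_j(x,dt)\,dx\tag{2}$$

for all Borel $f\ge0$; see Geman and Horowitz (1980). Time itself has $\ell_0(x,dt)=Y(x)\delta_x(dt)$. For a marker with nonzero velocity, $\ell_j(x,\cdot)$ puts mass $1/|\dot Z_j(t)|$ on each time at risk at which the marker passes $x$. A covariate at rest has no local time.

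## 4 The unsmoothed backfitting estimator of additive hazards

### 4.1 The additive fit as projection

Let $\mathcal H$ be the space of functions $g(x)=\sum_{j=0}^d g_j(x_j)$ with $g_j\in L_2[0,1]$ and $\int g_j=0$ for $j\ge1$. With $\omega_0=d$ and $\omega_j=1$ for $j\ge1$, put

$$(f,g)=\sum_{j=0}^d\int f_jg_j,\qquad \|g\|^2=\sum_{j=0}^d\omega_j^{-1}\|g_j\|_2^2 .$$

The weight $\omega_0$ allows many markers to share a time trend. Under Assumption A1 below, $\mathcal H$ is a Hilbert space for $\langle\cdot,\cdot\rangle_E$.

From now on, $\alpha\in\mathcal H$ denotes the minimiser of $\mathbb E\int(\lambda-g)^2Y\,dt$ over $g\in\mathcal H$. It is the true hazard if the additive model holds, and the closest additive fit otherwise. In either case

$$\xi_i(g)=\int g\,(dN_i-\alpha Y_i\,dt)$$

has mean zero for every $g\in\mathcal H$.

For individual $i$, define $(T_ig)_j(x)=\int g\,\ell_{ij}(x,dt)$, and subtract its integral over $x$ when $j\ge1$. By (2) and the Cauchy–Schwarz inequality for $\ell_{ij}(x,\cdot)$,

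$$(f,T_ig)=\int fg\,Y_i\,dt,\qquad \|(T_ig)_j\|_2^2\le\int g^2\,L_{ij}(X_{ij}(t))\,Y_i\,dt.\tag{3}$$

The inequality in (3) replaces smoothing. It says that the backfitting operator of a single individual already acts on $L_2$.

**Remark 1.** One cannot simply set the bandwidth to zero in the usual proof, which approximates the population operator in norm. Take $d=1$, $Z_i(t)=a_i+t$ and $g(t,z)=\cos(2\pi qt)-\cos(2\pi qz)$, so that $\|g\|=1$. By Dirichlet's approximation theorem, the integer $q\ge1$ can be chosen with all $qa_i$ arbitrarily close to integers. Then $g$ is arbitrarily small on all $n$ paths. Hence $n^{-1}\sum_iT_i$ has no bounded inverse on $\mathcal H$, for any $n$. Our estimator does not invert it.

### 4.2 The unsmoothed backfitting algorithm

Choose a step size $\gamma>0$ and an integer $n_0<n$, and put $m=n-n_0$. The algorithm updates one signed measure on $[0,1]$ for each component.

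1. Set $\mu_j^{[0]}=0$ for $j=0,\dots,d$. Carry out steps 2 and 3 for $i=1,\dots,n$.
2. Compute the observed minus the expected events of individual $i$,
$$R_i(dt)=dN_i(t)-\sum_{j=0}^d\int \ell_{ij}(x,dt)\,\mu_j^{[i-1]}(dx).$$
3. Let $R_{ij}$ be the image of $R_i$ under $t\mapsto X_{ij}(t)$. Set $\mu_j^{[i]}=\mu_j^{[i-1]}+\gamma\omega_jR_{ij}$. For $j\ge1$, subtract the multiple of Lebesgue measure that makes the total mass zero.
4. Return $\hat A_j=m^{-1}\sum_{i=n_0}^{n-1}\mu_j^{[i]}$.

Lemma 1 in the appendix shows that these measures are well defined almost surely. The choice of $\gamma$ and $n_0$ involves no smoothness, and neither appears in the limit laws.

### 4.3 Asymptotic properties of the unsmoothed backfitting estimator

We use the following conditions.

**A1** The densities $E_j$ exist and are bounded. For some $\kappa>0$, we have $\|g\|_E^2\ge\kappa\|g\|^2$ for all $g\in\mathcal H$.

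**A2** Every marker has a local time. For some $D<\infty$ and all $g\in\mathcal H$,
$$\mathbb E\int g^2\Big\{d+\sum_{j=1}^dL_j(Z_j(t))\Big\}Y\,dt\le D\|g\|_E^2.$$

**A3** For some $B\ge1$, we have $\lambda(t)\le B$ and $|\alpha|\le B$, the latter $E$-almost everywhere.

Condition A1 identifies the components. It holds if $E$ has a bounded density that is at least $\kappa$.

It also allows many correlated markers. Suppose $E_0\ge c$. Suppose further that, under the normalised exposure measure, the markers are independent given time and a latent variable, with conditional densities in $[c,1/c]$. Taking conditional variances gives $\|g\|_E^2\ge c^2\sum_{j\ge1}\|g_j\|_2^2$. The triangle inequality then gives $\|g_0\|_2^2\le4dc^{-4}\|g\|_E^2$. So $\kappa=c^4/5$ works for every $d$.

Condition A2 says that the markers move.

**Proposition 1.** *Suppose that A1 holds and every marker has a local time.*

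*(a) If $L_j\le K$ for all $j\ge1$, then A2 holds with $D=d(1+K)$.*

*(b) If $\mathbb E\sup_xL_j(x)^p\le K^p$ for some $p\ge2$ and all $j\ge1$, then A2 holds with $D=2\{d^p(1+K)^p/\kappa\}^{1/(p-1)}$.*

Part (a) covers time scales such as age and duration. More generally, it covers paths made of at most $q$ monotone $C^1$ pieces with speed at least $v$, with $K=q/v$.

Part (b) covers diffusions. Let $Z_j=Z_j(0)+W+V$ be a continuous semimartingale whose martingale part satisfies $d\langle W\rangle\ge c\,dt$. Then $L_j$ is at most $1/c$ times the semimartingale local time. By Barlow and Yor (1982), the $p$th moment of the supremum of the latter is at most $C_p\,\mathbb E(\langle W\rangle_1^{1/2}+\int_0^1|dV|)^p$. If these moments are bounded in $j$ for each $p$, and $c$ and $\kappa$ are fixed, then $D=O(d^{1+\epsilon})$ for every $\epsilon>0$.

For a component $j$ and $\psi\in L_2[0,1]$, let $r=r_{j,\psi}\in\mathcal H$ be the Riesz representer defined by

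$$\langle r,g\rangle_E=\int\psi g_j\quad\text{for all } g\in\mathcal H.\tag{4}$$

By A1, $\|r\|_E^2\le\omega_j\|\psi\|_2^2/\kappa$.

**Theorem 1 (Root-$n$ expansion without smoothness).** *Suppose A1–A3 hold, $\gamma D\le1$ and $n_0\ge(\gamma\kappa)^{-1}\log\{1/(\gamma\kappa)\}$. Then, for every $j$ and every $\psi\in L_2[0,1]$,*

$$\int\psi\,d\hat A_j-\int\psi\alpha_j=\frac1m\sum_{i=n_0+1}^n\xi_i(r)+\mathrm{Rem}(\psi),$$

*where $\mathbb E\xi_i(r)=0$, $\mathbb E\xi_i(r)^2\le9B^2\|r\|_E^2$ and*

$$\{\mathbb E\,\mathrm{Rem}(\psi)^2\}^{1/2}\le\frac{4B\|r\|_E}{\sqrt m}\,\varepsilon_n,\qquad \varepsilon_n=\sqrt{\gamma D}+\frac2{\sqrt{\gamma\kappa m}}.$$

Proposition 1 and Theorems 1–3 are proved in Appendix A.1.

The bound holds for every $n$ and every distribution satisfying A1–A3. If $\eta=\{D\log n/(\kappa n)\}^{1/2}\to0$, the choice

$$\gamma=\eta/D,\qquad n_0=\lceil\eta n\rceil\tag{5}$$

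satisfies the conditions for large $n$. It gives $m/n\to1$ and $\varepsilon_n=O(\sqrt\eta)$. For a fixed distribution one can take

$$\gamma=n^{-1/2},\qquad n_0=\lceil n^{2/3}\rceil.\tag{6}$$

This requires no knowledge of $D$ or $\kappa$ and gives $\varepsilon_n=O(n^{-1/4})$.

To draw the estimator as a curve, put $\hat A_j(x)=\hat A_j((0,x])$ at the multiples of $2^{-\lceil\log_2n\rceil}$ and interpolate linearly.

We also define a weighted version. Set aside $\lceil\sqrt n\rceil$ individuals and apply the algorithm to them. Convert each resulting measure to a histogram with $\lceil n^{1/4}\rceil$ equal bins. Let $\tilde\alpha$ be the sum of these histograms, truncated to $[1/B,B]$. Then run the algorithm on the remaining individuals with $R_i(dt)/\tilde\alpha(X_i(t))$ in place of $R_i(dt)$, and call the result $\hat A_j^{w}$. Each run uses (6) for its own sample size.

**Theorem 2 (Cumulative components).** *Fix a distribution for which $\lambda$ is bounded, A2 holds, and $E$ has a density bounded away from zero and infinity. Use (6).*

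*(a) The process $\sqrt n(\hat A_j-A_j)_{j=0,\dots,d}$ converges weakly in $C[0,1]^{d+1}$ to a centred Gaussian process. The limit has the covariance function of $(j,x)\mapsto\xi_1(r_{j,1_{(0,x]}})$.*

*(b) If the additive model holds with $1/B\le\alpha\le B$, then for every $j$ and $\psi\in L_2[0,1]$,*

$$\sqrt n\Big(\int\psi\,d\hat A_j^w-\int\psi\alpha_j\Big)\to\mathcal N(0,\sigma^2),\qquad \sigma^2=\sup_{g\in\mathcal H\setminus\{0\}}\frac{(\int\psi g_j)^2}{\int g^2\alpha^{-1}\,dE}.$$

**Remark 2.** For bounded $g$, the submodel $\alpha+\theta g$ has score $\int(g/\alpha)\,dM$ and Fisher information $\int g^2\alpha^{-1}dE$. So $\sigma^2$ is the supremum of the Cramér–Rao bounds, and $\hat A_j^w$ attains the information bound.

A component itself is estimated by smoothing $\hat A_j$ afterwards. For this we need a condition on that coordinate alone.

**A4** For some $C_0$, we have $E_j\ge1/C_0$. Under the normalised exposure measure, $X_j$ has a conditional density at most $C_0$ given the other coordinates.

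Let $\varphi$ be a bounded kernel supported on $[-1,1]$ with integral one. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $\hat\alpha_j(x)=\int\varphi_h(x-y)\,\hat A_j(dy)$.

**Theorem 3 (Oracle property).** *Let $d$ and the distribution depend on $n$. Let $j\ge1$, or let $j=0$ and $d$ be bounded. Suppose A1–A4 hold with fixed $\kappa,B,C_0$, with $\lambda\ge1/B$ and with $D=o(n/\log n)$. Use (5), and let $h\to0$ and $nh\to\infty$. Suppose that either the additive model holds or $h\sup_y\mathbb EL_j(y)^2\to0$. Then, for $x\in(0,1)$,*

$$\hat\alpha_j(x)-(\varphi_h*\alpha_j)(x)=\frac1n\sum_{i=1}^n\int\frac{\varphi_h(x-X_{ij}(t))}{E_j(X_{ij}(t))}\,dM_i(t)+o_P\big((nh)^{-1/2}\big).$$

*Multiplied by $\sqrt n/s_n$, where $s_n^2=\int\varphi_h(x-y)^2O_j(y)E_j(y)^{-2}dy$, this converges in distribution to $\mathcal N(0,1)$.*

**Remark 3.** The leading term is that of the one-dimensional kernel estimator that knows the other components, and the bias involves $\alpha_j$ only. If $\alpha_j$ is $C^2$ near $x$ and $\varphi$ is symmetric, the leading bias is $\frac12h^2\alpha_j''(x)\int u^2\varphi(u)\,du$. This is the local linear bias, and $h\asymp n^{-1/5}$ gives the rate $n^{-2/5}$. The other components and the exposure may be discontinuous everywhere.

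**Remark 4.** A fixed factor with levels $c=1,\dots,K$ can be coded as the marker $(c-1+\{U+t\})/K$. Here $U$ is an independent uniform variable and $\{\cdot\}$ is the fractional part. Its local time is at most $K$, so discrete covariates are covered too.

### 4.4 Exponentially many markers

For $d$ beyond the range of Theorem 1 we use the same recursion in a dual form and with another norm. Fix $j$ and $\psi$. Let $\Psi\in\mathcal H$ have $j$th component $\psi$, centred if $j\ge1$, and all other components zero. Put

$$p=2+2\log(d+1),\qquad |u|_p=\Big(\sum_{l=0}^d\|u_l\|_2^p\Big)^{1/p},\qquad \Phi(u)=\tfrac12|u|_p^2.$$

The gradient of $\Phi$ has components $(\|u_l\|_2/|u|_p)^{p-2}u_l$ and vanishes at zero. Starting from $u^{[0]}=0$, set

$$w^{[i]}=\frac{\nabla\Phi(u^{[i-1]})}{12pK},\qquad u^{[i]}=u^{[i-1]}+\Psi-T_iw^{[i]},\qquad \check\theta=\frac1n\sum_{i=1}^n\int w^{[i]}\,dN_i .$$

**Theorem 4 (No smoothness and no sparsity).** *Suppose A1 holds and all markers have local times bounded by $K\ge1$. Suppose the additive model holds with $0\le\alpha\le B$ on $[0,1]^{d+1}$, where $B\ge1$. Then, for a universal constant $C$,*

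$$\mathbb E\Big|\check\theta-\int\psi\alpha_j\Big|\le CB\|r\|_E\sqrt{K\log(2d)/n}.$$

The proof is in Appendix A.2. It uses the fact that boundedness on the whole cube also bounds the sum of the oscillations of the components.

## 5 How much motion is needed

For $K\ge2$, let $\mathcal P(d,K)$ be the class of distributions such that:

- the additive model holds with $0\le\alpha\le2$;
- $E$ has a density with values in $[1/10,2]$;
- all markers have local times bounded by $K$.

The minimax risk for the cumulative components is

$$\mathcal R_n=\sup_{j,x}\ \inf_{\hat\theta}\ \sup_{\mathcal P(d,K)}\mathbb E|\hat\theta-A_j(x)|.$$

**Theorem 5 (Thresholds).** *Let $d$ and $K$ depend on $n\to\infty$.*

*(a) If $dK\le n/(50\log n)$, then $\mathcal R_n=O(n^{-1/2})$.*

*(b) For every $\beta\in(0,1/2)$ there is $C_\beta$ such that $K\ge C_\beta n/\log n$ implies $\mathcal R_n\ge n^{-\beta}$ for large $n$.*

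*(c) If $K\ge n^{1+\beta}$ for some $\beta>0$, then $\liminf\mathcal R_n>0$. The same holds if the local time condition is replaced by $Z(t)\equiv Z(0)$.*

*(d) If $dK/n\to\infty$, then $\sqrt n\,\mathcal R_n\to\infty$.*

*(e) If $K$ is fixed and $n^2\le d\le e^n$, then $\mathcal R_n\asymp\sqrt{(\log d)/n}$.*

The proof is in Appendix A.3. All lower bounds use ordinary survival times censored at time one.

**Remark 5.** For fixed $d$, parts (a) and (b) show that the risk passes from $n^{-1/2}$ to worse than any given power of $n$ within a constant factor of $K=n/\log n$. The logarithm in (5) therefore cannot be removed in general. For growing $d$, parts (a) and (d) leave a gap of one logarithm, which we do not close. Part (c) explains why a theory that includes continuous covariates at rest, such as that of Bischofberger et al. (2023), needs some regularity.

## A Appendix

### A.1 Asymptotic theory for the unsmoothed backfitting estimator

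**Proof of Proposition 1.** Part (a) is immediate. For (b), put $S=d+\sum_{j\ge1}\sup_xL_j(x)$, so that $\mathbb ES^p\le d^p(1+K)^p$. The Minkowski and Cauchy–Schwarz inequalities give $\int g^2Y\,dt\le S\|g\|^2$ on every path. For any $D_0>0$, the left side of A2 is therefore at most

$$D_0\|g\|_E^2+\mathbb E[S^21\{S>D_0\}]\,\|g\|^2\le\big(D_0+\kappa^{-1}D_0^{2-p}\,\mathbb ES^p\big)\|g\|_E^2.$$

Take $D_0=\{d^p(1+K)^p/\kappa\}^{1/(p-1)}$. ∎

For a vector $\mu$ of signed measures, put $\langle\mu,g\rangle=\sum_j\omega_j^{-1}\int g_j\,d\mu_j$. We identify $g\in\mathcal H$ with the measures $g_j(x)\,dx$, so that $\langle g,g\rangle=\|g\|^2$. Let $G_ig$ have components $\omega_j(T_ig)_j$. By (3) and A2,

$$\langle f,G_ig\rangle=\int fg\,Y_i\,dt,\qquad \mathbb E\|G_ig\|^2\le D\|g\|_E^2.\tag{7}$$

Write $\xi_i(g)=\int g\,dM_i+\int g(\lambda_i-\alpha)Y_i\,dt$. By A3, the two terms have root mean squares at most $\sqrt B\|g\|_E$ and $2B\|g\|_E$. Together with A1, this gives

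$$\mathbb E\xi_i(g)=0,\qquad\mathbb E\xi_i(g)^2\le9B^2\|g\|_E^2,\qquad\|\alpha\|^2\le B^2/\kappa.\tag{8}$$

If $\gamma D\le1$, expanding the square and using (7) yields

$$\mathbb E\|g-\gamma G_ig\|^2\le\|g\|^2-\gamma\|g\|_E^2.\tag{9}$$

**Lemma 1.** *Under A1–A3, the measures $\mu_j^{[i]}$ are almost surely finite, and the mean measure of $|\mu_j^{[i]}|$ has a density in $L_2[0,1]$.*

**Proof.** We use induction on $i$. Let $a_l$ be the density of the mean measure of $|\mu_l^{[i-1]}|$. This measure is independent of individual $i$. So, for Borel $f\ge0$, (2) gives

$$\mathbb E\int f\,d|R_{ij}|\le\mathbb E\int f(X_j(t))\Big\{B+\sum_la_l(X_l(t))\Big\}Y(t)\,dt\le C_i\|f\|_2.$$

The last step uses the Cauchy–Schwarz inequality and the boundedness of the $E_l$. By the Riesz theorem, the mean measure of $|R_{ij}|$ has an $L_2$ density. Taking $f=1$ shows that $R_i$ is finite and that the centring constant is integrable. ∎

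Thus $\langle\mu^{[i]},g\rangle$ is integrable for $g\in\mathcal H$, and changing $g$ on Lebesgue null sets almost surely does not change it. The same holds for random $g$ that are independent of $\mu^{[i]}$ and have $\mathbb E\|g\|<\infty$. This justifies the uses of Fubini's theorem below.

Since $g_j$ and $\mu_j^{[i]}$ have total mass zero for $j\ge1$, the centring terms drop out of all pairings. Steps 2 and 3 of the algorithm become

$$\langle\mu^{[i]},g\rangle=\langle\mu^{[i-1]},g-\gamma G_ig\rangle+\gamma\int g\,dN_i.$$

Hence the error $e_i=\mu^{[i]}-\alpha$ satisfies

$$\langle e_i,g\rangle=\langle e_{i-1},g-\gamma G_ig\rangle+\gamma\xi_i(g).\tag{10}$$

The error has atoms, so its norm is infinite. It is nevertheless small in every fixed direction.

**Lemma 2.** *Under the conditions of Theorem 1, $\mathbb E\langle e_i,g\rangle^2\le16B^2\gamma\|g\|^2$ for all $i\ge n_0$ and $g\in\mathcal H$.*

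**Proof.** Define a stable part by $b_0=-\alpha$ and $b_i=b_{i-1}-\gamma G_ib_{i-1}$. By (9), A1, (8) and the condition on $n_0$,

$$\mathbb E\|b_i\|^2\le e^{-\gamma\kappa i}B^2/\kappa\le B^2\gamma\qquad(i\ge n_0).$$

The variable part $v_i=e_i-b_i$ starts at zero. It satisfies (10), because $G_i$ is symmetric by (7). We claim that, for all $i$ and $g$,

$$\mathbb E\langle v_i,g\rangle=0,\qquad\mathbb E\langle v_i,g\rangle^2\le9B^2\gamma\|g\|^2.$$

Suppose this holds for $i-1$, and condition on individual $i$. Then $g-\gamma G_ig$ and $\xi_i(g)$ are fixed, while $v_{i-1}$ keeps its distribution. So the first term on the right of (10) has conditional mean zero. This gives $\mathbb E\langle v_i,g\rangle=0$ and removes the cross term in the second moment. By (8) and (9),

$$\mathbb E\langle v_i,g\rangle^2\le9B^2\gamma\big(\|g\|^2-\gamma\|g\|_E^2\big)+9B^2\gamma^2\|g\|_E^2=9B^2\gamma\|g\|^2.$$

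This proves the claim. Minkowski's inequality applied to $e_i=b_i+v_i$ gives the lemma. ∎

**Proof of Theorem 1.** Let $\Psi$ be as in Section 4.4. By (3) and (4), $\mathbb ET_ir=\Psi$. Hence $\mathbb EG_ir=\omega_j\Psi$. Moreover, $\langle e_i,\omega_j\Psi\rangle=\int\psi\,d\mu_j^{[i]}-\int\psi\alpha_j$.

Take $g=r$ in (10), sum over $i=n_0+1,\dots,n$ and divide by $\gamma m$. This gives the stated expansion with

$$\mathrm{Rem}(\psi)=-\frac1m\sum_{i=n_0+1}^n\langle e_{i-1},G_ir-\omega_j\Psi\rangle-\frac{\langle e_n-e_{n_0},r\rangle}{\gamma m}.$$

Conditioning on the first $i-1$ individuals shows that the summands are martingale differences. Conditioning instead on individual $i$, Lemma 2 and (7) bound the second moment of each summand by

$$16B^2\gamma\,\mathbb E\|G_ir-\omega_j\Psi\|^2\le16B^2\gamma D\|r\|_E^2.$$

So the first term has root mean square at most $4B\|r\|_E\sqrt{\gamma D/m}$. By Lemma 2 and A1, the second has root mean square at most

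$$\frac{8B\|r\|}{m\sqrt\gamma}\le\frac{8B\|r\|_E}{m\sqrt{\gamma\kappa}}.$$

Adding the two bounds proves the theorem. ∎

The next lemma compares $r$ with the representer that applies when the other components are known.

**Lemma 3.** *Under A1 and A4, the function $u(x)=\psi(x_j)/E_j(x_j)$ satisfies*
$$\|r-u\|_E\le C_0^2\big(1+\sqrt{C_0\omega_j/\kappa}\big)\|\psi\|_1.$$

**Proof.** We have $u\in\mathcal H$, after moving its mean into the time component. For $g\in\mathcal H$, $\langle u,g_j\rangle_E=\int\psi g_j=\langle r,g\rangle_E$. Hence $\langle u-r,g\rangle_E=\langle u,g-g_j\rangle_E$.

The function $g-g_j$ does not depend on $x_j$. By A4, the conditional mean of $|u|$ given the other coordinates is at most $C_0^2\|\psi\|_1$. Since $E$ has mass at most one,

$$|\langle u-r,g\rangle_E|\le C_0^2\|\psi\|_1\big(\|g\|_E+\|g_j\|_E\big).$$

Condition A4 also gives $E_j\le C_0$, so $\|g_j\|_E^2\le C_0\omega_j\|g\|_E^2/\kappa$. Now take $g=u-r$. ∎

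**Proof of Theorem 2.** Conditions A1 and A4 hold for all $j$. Let $E_{jl}$ denote the bivariate marginal densities of $E$. The identities $\mathbb E\xi_1(g)=0$ are the backfitting equations

$$\alpha_j(x)E_j(x)=O_j(x)-\sum_{l\ne j}\int\alpha_l(y)E_{jl}(x,y)\,dy.$$

The right side is bounded, so $\alpha$ is bounded and A3 holds.

(a) Let $q=\lceil\log_2n\rceil$. The map $\psi\mapsto\mathrm{Rem}(\psi)$ is linear. Each interval $(0,x]$ ending on the grid is a disjoint union of dyadic intervals, with at most one from each level $l=0,\dots,q$. By Theorem 1,

$$\mathbb E\max_x|\mathrm{Rem}(1_{(0,x]})|\le\sum_{l=0}^q\Big\{\sum_{I\text{ of level }l}\mathbb E\,\mathrm{Rem}(1_I)^2\Big\}^{1/2}=O(n^{-3/4}\log n).$$

Interpolating the Lipschitz function $A_j$ costs $O(1/n)$. It remains to treat the interpolation of $m^{-1/2}\sum_i\xi_i(r_x)$, where $r_x=r_{j,1_{(0,x]}}$. Since $\|r_x-r_y\|_E^2\le C|x-y|$, its finite-dimensional distributions converge as stated, by the central limit theorem.

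For tightness, write $r_x=u_x+\rho_x$ with $u_x=1_{(0,x]}/E_j$. Lemma 3 gives $\|\rho_x-\rho_y\|_E\le C|x-y|$. So the part due to $\rho_x$ has increments with second moment $O(|x-y|^2)$, also after interpolation. It is tight by Kolmogorov's criterion.

The process $\xi_i(u_x)$ is the difference of $\int u_x(dN_i+\alpha^-Y_i\,dt)$ and $\int u_x\alpha^+Y_i\,dt$. Both are nondecreasing and right-continuous in $x$, with square integrable end values. Such processes satisfy the uniform central limit theorem (van der Vaart and Wellner, 1996, Example 2.11.16). The Gaussian limit is continuous because $\mathbb E\xi_1(u_x-u_y)^2\le C|x-y|$. Hence the interpolation of this part is tight as well.

(b) By Theorem 1, each coefficient of a pilot histogram in the orthonormal indicator basis has mean squared error $O(n^{-1/2})$. There are $O(n^{1/4})$ coefficients, and histogram projections converge in $L_2$. Thus $w=1/\tilde\alpha$ converges to $w^*=1/\alpha$ in $L_2(E)$, in probability. Both functions take values in $[1/B,B]$.

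Condition on the pilot sample, and replace $Y\,dt$, $dN$ and $dE$ by $wY\,dt$, $w\,dN$ and $w\,dE$. The residual becomes $\int gw\,dM_i$ and is still centred. Lemma 1 remains true, and A1, (7) and (8) remain true with constants depending only on $B$, $\kappa$ and $D$. The proof of Theorem 1 uses nothing else. Therefore the estimation error is

$$m^{-1}\sum_i\int r^ww\,dM_i+O_P(n^{-3/4}),$$

where $r^w\in\mathcal H$ solves $\int r^wg\,w\,dE=\int\psi g_j$ for all $g\in\mathcal H$.

Define $r^*$ in the same way from $w^*$. Then $\int(r^w-r^*)g\,w\,dE=\int r^*g\,(w^*-w)\,dE$. Taking $g=r^w-r^*$ and using dominated convergence gives

$$\|r^w-r^*\|_E\le B\|r^*(w^*-w)\|_E\to0$$

in probability. So $r^ww$ may be replaced by $r^*w^*$ at a cost of $o_P(n^{-1/2})$. The central limit theorem now applies, with variance $\int(r^*)^2\alpha^{-1}dE$. This is the squared norm of $g\mapsto\int\psi g_j$ on $\mathcal H\subset L_2(\alpha^{-1}dE)$, which equals $\sigma^2$. ∎

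**Proof of Theorem 3.** Take $\psi=\varphi_h(x-\cdot)$ and $u=\psi/E_j$. Then $\|\psi\|_1=O(1)$, $\|\psi\|_2^2=O(1/h)$ and $s_n^2\asymp1/h$. By Theorem 1, Lemma 3 and (8), the error equals

$$m^{-1}\sum_{i>n_0}\xi_i(u)+O_P\big(n^{-1/2}+\varepsilon_n(nh)^{-1/2}\big).$$

The centred variable $\xi_i(u)-\int u\,dM_i$ vanishes under the additive model. Otherwise it is bounded by $2BC_0\int|\psi|L_{ij}$, whose second moment is $O(\sup_y\mathbb EL_j(y)^2)=o(1/h)$. In both cases it is negligible.

The variables $\int u\,dM_i$ have variance $s_n^2$. Averaging over all $n$ of them, instead of the last $m$, makes a difference of variance $(1/m-1/n)s_n^2=o(1/(nh))$. This proves the expansion.

Finally, the Burkholder–Rosenthal inequality gives $\mathbb E(\int u\,dM)^4\le C\|u\|_\infty^2\|u\|_E^2=O(h^{-3})$. The Lyapunov ratio is therefore $O(1/(nh))$, which tends to zero. ∎

### A.2 Theory for exponentially many markers

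**Proof of Theorem 4.** We first check the standard inequality

$$\Phi(u+v)\le\Phi(u)+(\nabla\Phi(u),v)+\tfrac p2|v|_p^2.\tag{11}$$

By Hölder's inequality, $f(s)=\sum_l\|u_l+sv_l\|_2^p$ satisfies $f''\le p(p-1)f^{1-2/p}|v|_p^2$. Concavity of $y\mapsto y^{2/p}$ then gives $(\frac12f^{2/p})''\le(p-1)|v|_p^2$ wherever $f>0$. If $f$ has a zero, then $u$ is a multiple of $v$ and (11) is immediate.

By (3) and $(d+1)^{2/p}\le3$, we have $\mathbb E|T_ig|_p^2\le3K\|g\|_E^2$. Since $\Psi=\mathbb ET_ir$, also $|\Psi|_p^2\le3K\|r\|_E^2$.

Write $w=w^{[i]}$ and condition on the first $i-1$ individuals. By (11), the expected value of $\Phi(u^{[i]})-\Phi(u^{[i-1]})$ is at most

$$12pK\big(\langle r,w\rangle_E-\|w\|_E^2\big)+3pK\big(\|r\|_E^2+\|w\|_E^2\big)\le3pK\big(3\|r\|_E^2-\|w\|_E^2\big).$$

Summing over $i$ and using $\Phi\ge0$ gives

$$\sum_{i=1}^n\mathbb E\|w^{[i]}\|_E^2\le3n\|r\|_E^2,\qquad\mathbb E|u^{[n]}|_p^2\le18pKn\|r\|_E^2.\tag{12}$$

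Since $\sum_iT_iw^{[i]}=n\Psi-u^{[n]}$, equation (3) gives

$$\check\theta-\int\psi\alpha_j=\frac1n\sum_{i=1}^n\int w^{[i]}\,dM_i-\frac1n(u^{[n]},\alpha).$$

The first term is a sum of martingale differences. By (12), its second moment is at most $3B\|r\|_E^2/n$.

The oscillation of an additive function on a cube is the sum of the oscillations of its components. Hence $\sum_{l\ge1}\|\alpha_l\|_2\le B$. Also $\alpha_0(t)=\int\alpha(t,z)\,dz\in[0,B]$. It follows that $|(u^{[n]},\alpha)|\le2B|u^{[n]}|_p$, and (12) completes the proof. ∎

### A.3 Minimax theory

**Proof of Theorem 5.** *Upper bounds.* In $\mathcal P(d,K)$ we have $\|g\|_E^2\ge\frac1{10}\sum_{j=0}^d\|g_j\|_2^2$. So A1 holds with $\kappa=1/10$, and $\|r\|_E^2\le10$ for every $j$ and every indicator $\psi$.

For (a), apply Theorem 1 with $\gamma=1/(2dK)$ and $n_0=\lfloor n/2\rfloor$. Since $1/(\gamma\kappa)\le0.4n/\log n$, its conditions hold and $\varepsilon_n\le3$. The upper bound in (e) is Theorem 4.

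*Common construction.* The classes increase with $K$, so we may reduce $K$ when convenient. Divide $[0,1]$ into $2Q$ equal cells, where $Q=\lfloor K/2\rfloor$. The markers are independent. Each draws a cell $c$ and then follows

$$Z_j(t)=(c-1+\{U_j+t\})/(2Q),$$

where $U_j$ is an independent uniform variable. Its local time is at most $K$. For covariates at rest, use $U_j$ in place of $\{U_j+t\}$.

All hazards below lie in $[1/2,3/2]$ and depend on the markers only through their cells, so the $U_j$ carry no information. Each individual is followed until death or time one. The joint density of the markers will lie in $[1/2,2]$. Since $e^{-3/2}/2>1/10$, all these distributions belong to the class.

We use the two-point bound: if two distributions have total variation distance $\mathrm{TV}$ and are assigned target values $2\theta$ apart, the average absolute risk is at least $\theta(1-\mathrm{TV})$.

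*Parts (b) and (c).* For an integer $k\ge1$, let $\nu$ be the signed measure with mass proportional to $(-1)^l\binom kl/(1+l/k)$ at $1+l/k$, for $l=0,\dots,k$. Scale it so that $|\nu|$ is a probability measure. The scaling divisor is at most $2^k$.

Differences of order $k$ annihilate polynomials of degree below $k$, and $\sum_l(-1)^l\binom kl\frac k{k+l}=\binom{2k}k^{-1}$. Therefore

$$\int u^q\,d\nu=0\quad(1\le q\le k),\qquad\Delta:=\int d\nu\ge8^{-k}.\tag{13}$$

For $c\le Q$, draw $u_c$ independently from $|\nu|$, and let $s_c$ be the sign of $\nu$ at $u_c$. For $c>Q$, put $u_c=1$ and $s_c=0$. Marker 1 chooses cell $c$ with probability proportional to $u_c$. Under two priors, labelled $\pm$, the hazard in that cell is $1\pm s_c/2$. The other markers choose cells uniformly and have no effect.

Then $A_1(1/2)=\pm\bar s/8$, where $\bar s=Q^{-1}\sum_{c\le Q}s_c$ satisfies $\mathbb E|\bar s-\Delta|\le Q^{-1/2}$. Hence

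$$8\mathcal R_n\ge8^{-k}(1-\mathrm{TV})-Q^{-1/2},\tag{14}$$

where $\mathrm{TV}$ is the distance between the two mixture distributions of the sample.

To bound it, give cell $c$ a Poisson number of individuals with mean $\tau u_c$, where $\tau=n/Q$. The total has mean at least $2n$, so it is below $n$ with probability at most $2/n$. Otherwise a random selection of $n$ individuals reproduces the original experiment. In the Poisson experiment the cells are independent under both priors.

Let $F_\pm$ be the law of one censored lifetime with hazard $1\pm1/2$. On the event that a cell $c\le Q$ contains $l$ individuals, its two mixture laws differ by

$$\big(F_+^{\otimes l}-F_-^{\otimes l}\big)\int e^{-\tau u}\frac{(\tau u)^l}{l!}\,\nu(du).$$

This vanishes for $l=0$. For $l\ge1$, expand the exponential and use (13) and $u\le2$. The distance for one cell is then at most $\sum_{q>k}(4\tau)^q/q!$. This is at most $\varrho^k$ whenever $\varrho=4en/(Qk)\le1/2$. Thus

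$$\mathrm{TV}\le4/n+Q\varrho^k.$$

For (b), take $k=\lfloor(\beta/3)\log n\rfloor$ and $K=C_\beta n/\log n$. Then $\varrho\to24e/(\beta C_\beta)$, which is below $e^{-4/\beta}$ if $C_\beta$ is large. So $Q\varrho^k\to0$. Also $8^{-k}\ge n^{-0.7\beta}$, which dominates both $Q^{-1/2}$ and $n^{-\beta}$. Now (14) proves (b).

For (c), take $K=n^{1+\beta}$ and a fixed $k>1+1/\beta$. Again $Q\varrho^k\to0$, and the right side of (14) tends to $8^{-k}$. The same calculation applies to covariates at rest.

*Parts (d) and (e).* Let all cells be chosen uniformly. Take an integer $1\le k\le d$ and $a>0$ such that $ka\le1/2$ and $b:=40a^2\le1$.

Choose a set $J$ by drawing one marker uniformly from each of $k$ disjoint blocks of size $\lfloor d/k\rfloor$. Draw independent symmetric signs $\epsilon_{jc}$ for $c\le Q$. Let the function $s_j$ equal $\epsilon_{jc}$ on cell $c$ and $-\epsilon_{jc}$ on cell $Q+c$. Under the alternative, the hazard is $1+f$ with $f=a\sum_{j\in J}s_j$, and $A_0(1)=1$.

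Under the null, the hazard is $1-ka\tanh(at)$. The survival function is then $e^{-t}\cosh(at)^k$, which is the marginal survival function under every alternative. The values of $A_0(1)$ differ by $k\log\cosh a\ge ka^2/3$.

Given $f=y$, the censored lifetime $(t,\delta)$ has density $F(y)=(1+y)^\delta e^{-(1+y)t}$ with respect to a measure of mass two. For $|y|\le1/2$ we have $F\ge1/5$ and $|F^{(q)}|\le2^q$ for $q\ge1$.

For fixed $(J,\epsilon)$, the values $s_j$ of one individual are independent symmetric signs. Expand

$$F(f)=\sum_{I\subset J}c_{|I|}\prod_{j\in I}s_j.$$

Here $c_0$ is the null density. Each $c_q$ is an average of $q$-fold half differences of $F$, so $|c_q|\le(2a)^q$. Integrating over $(t,\delta)$ gives $b_q:=\int c_q^2/c_0\le b^q$ for $q\ge1$.

Let $(J',\epsilon')$ be an independent copy of $(J,\epsilon)$, and put $\rho_j=Q^{-1}\sum_c\epsilon_{jc}\epsilon'_{jc}$. The chi-square divergence of the mixture from the null satisfies

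$$1+\chi^2=\mathbb E\Big(1+\sum_{\emptyset\ne I\subset J\cap J'}b_{|I|}\prod_{j\in I}\rho_j\Big)^n\le\mathbb E\prod_{j\in J\cap J'}(1+b\rho_j)^n.$$

The inequality holds because the $\rho_j$ are independent of $(J,J')$ and have nonnegative mixed moments. Now use $0\le1+b\rho_j\le e^{b\rho_j}$ and the binomial law of $|J\cap J'|$. This gives

$$1+\chi^2\le\exp\Big[\frac{2k^2}d\big\{\cosh(nb/Q)^Q-1\big\}\Big].\tag{15}$$

Whenever the exponent tends to zero, the two-point bound gives $\mathcal R_n\ge(1-o(1))ka^2/6$.

For (d), fix $z>0$ and take $k=\min(d,\lfloor\sqrt n/(4z)\rfloor)$ and $a^2=z/(k\sqrt n)$. These are admissible for large $n$. We have $\cosh(nb/Q)^Q\le e^y$ with $y=800z^2n/(k^2Q)$. For either value of $k$, $y$ is bounded, and

$$k^2y/d=800z^2n/(dQ)\to0.$$

So the exponent in (15) tends to zero, and $\liminf\sqrt n\,\mathcal R_n\ge z/6$. Since $z$ is arbitrary, (d) follows.

For (e), take $Q=1$, $a^2=(\log d)/(160n)$ and $k=\lfloor1/(2a)\rfloor$. Then $k^2\le40n$ and $\cosh(nb)\le d^{1/4}$. The exponent in (15) is at most $80nd^{-3/4}$, which tends to zero. Since $ka^2\ge a/4$, this gives the lower bound in (e). ∎
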